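# Nearly optimum Monte-Carlo sampling for all functions at once, given the Metropolis flow

Claude

*Autonomous unpublished manuscript*

## SUMMARY

For a given proposal matrix, Peskun (1973) showed that the Metropolis rule is the best of Hastings's acceptance rules for every function being averaged. Methods which use memory or give up reversibility can be much more precise. Here we show that, on $n$ states and with an irreducible Metropolis chain, there is still one method which is nearly best for every function. It is compared with all stationary methods, Markov or not, which make no move more often than the Metropolis chain does. In terms of the largest value over $N$ of $N$ times the variance of an average of $N$ states, it loses at most a factor of order $\log^2 n\,\log^2(4/\gamma)$, where $\gamma$ is the spectral gap of the Metropolis chain. The method only accepts or rejects the given proposals, making a random number of them, at most one on average, between recorded states. Neither a growing factor nor some restriction on the competitors can be avoided. For an arbitrary irreducible proposal matrix and the least favourable function, acceptance decisions alone attain the conductance bound to within a factor of order $\sqrt{\log n}$, and this order is sharp. The results are existence theorems: the rules depend on the whole target distribution.

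*Some key words:* Acceptance rule; Conductance; Lifted Markov chain; Monte-Carlo estimation; Peskun ordering; Variance reduction.

## 1. INTRODUCTION

Let $\pi$ be a positive probability distribution on $n\ge2$ states, and consider the estimation of $I=\sum_i\pi_if(i)$ by
$$\hat I_N=\sum_{t=1}^N f\{Y(t)\}/N,$$
where each $Y(t)$ has distribution $\pi$. In the procedure of Hastings (1970), a move from $i$ to $j$ is proposed with probability $q_{ij}$, where $Q=\{q_{ij}\}$ is an irreducible transition matrix. It is accepted with a probability which makes the resulting chain reversible. The largest such probability gives the Metropolis matrix $P^{(M)}$, whose equilibrium flow from $i$ to $j$ is
$$c_{ij}=\pi_ip^{(M)}_{ij}=\min(\pi_iq_{ij},\pi_jq_{ji})\qquad(i\ne j).\tag{1}$$
Peskun (1973) proved that this choice minimizes the asymptotic variance of $\hat I_N$ within Hastings's class. The same choice serves for every $f$, so the simulation can be designed before one knows what is to be estimated.

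Outside that class the Metropolis matrix may be far from optimum. Diaconis, Holmes & Neal (2000) showed that remembering a direction of motion can reduce a time of order $n^2$ to one of order $n$. Their chain is an example of a lift, that is, a Markov chain on a larger space whose equilibrium flows project onto those of a given chain. But a direction which suits one function may be useless for another. We ask whether a single method can still compete with all the methods designed for particular functions.

Earlier comparisons are of two kinds. The first treats every $f$, within a structured family. Andrieu & Livingstone (2021) order chains which share a modified form of reversibility, and Gagnon & Maire (2024) bound the amount by which certain lifted samplers can be worse than the Metropolis method. The second kind treats general chains, but by a worst-case criterion. Chen, Lovász & Pak (1999) construct lifts whose mixing time is within a factor of order $\log(1/\min\pi_i)$ of the reciprocal of the conductance; see also Apers, Ticozzi & Sarlette (2017). These lifts choose their own moves instead of accepting or rejecting proposals. Chatterjee (2023) and Eberle & Lörler (2026) study worst-case relaxation times of nonreversible processes. We know of no earlier method which competes with every lift for every function.

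Our main result, Theorem 3·2·1, supplies one whenever $P^{(M)}$ is irreducible. It is a Markov chain on the original states, each transition of which consists of a random number of accept-or-reject decisions, at most one on average. In the measure of precision defined in §2·1, it is within logarithmic factors, for every $f$, of every stationary method whose flows do not exceed (1). The competitors include all lifts of all of Hastings's chains. If $Q$ is itself reversible with respect to $\pi$, they include all stationary acceptance rules with memory which preserve $\pi$.

Examples in §3·3 show that a growing factor is necessary, and that some restriction on the flows is necessary for general $Q$. In §4 we replace (1) by the bound $\pi_iq_{ij}$ and consider the least favourable $f$. Throughout, cost is measured by the number of proposals. The work of finding and storing a rule is not counted.

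The proof of the main result adapts the random partitions of Calinescu, Karloff & Rabani (2004) and Fakcharoenphol, Rao & Talwar (2004). Their combination with a minimax argument follows Räcke's (2008) work on routing in networks. In those papers one may choose which edge to traverse, and the argument is conducted in a metric space. Here the edge is offered at random, and we have only a bound on certain average increments. The point of §3·1 is that such a bound suffices.

## 2. SAMPLING METHODS WITH MEMORY

### 2·1. *The precision of the estimate*

We write $E_\pi$, $\operatorname{var}(f)$ and $\operatorname{cov}(f,g)$ for moments under $\pi$. If $u$ is vector-valued, $\operatorname{var}(u)$ is the sum of the variances of its components. The letter $K$ denotes a positive absolute constant which may change from line to line.

**DEFINITION 2·1·1.** *A sampling method $Y$ is a stationary sequence of finite random paths, the $t$th of which leads from $Y(t-1)$ to $Y(t)$, such that each $Y(t)$ has distribution $\pi$. Its flow $w_{ij}$ $(i\neq j)$ is the expected number of steps from $i$ to $j$ in one path.*

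*It is an acceptance method for $Q$ if, in addition:*

(i) *every step results from accepting a proposal which, given the whole past, is drawn from the row of $Q$ belonging to the current state;*

(ii) *the expected number of proposals made from $i$ in one path is at most $\pi_i$.*

The decisions to accept a proposal and to end a path may depend on the whole past and on auxiliary random variables. Only the end points of the paths enter $\hat I_N$. Condition (ii) holds automatically when each path uses one proposal, as in Hastings's procedure. In general it allows at most one proposal per recorded state on average, and it implies $w_{ij}\le\pi_iq_{ij}$.

The asymptotic variance $v(f,Y)=\lim N\operatorname{var}(\hat I_N)$ is not an adequate criterion in so wide a class. Rotation round a circle of $n$ states makes it zero for every $f$, although a run much shorter than $n$ sees only a small arc. We therefore use
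$$\tau(f,Y)=\sup_{N\ge1}N\operatorname{var}(\hat I_N).$$
For a stationary Markov chain we write the transition matrix in place of $Y$. If $\pi P=\pi$, put
$$\mathcal E_P(u)=\tfrac12\sum_{i,j}\pi_ip_{ij}|u(i)-u(j)|^2 .$$
The gap of $P$ is the minimum of $\mathcal E_P(g)/\operatorname{var}(g)$ over nonconstant real $g$; it is at most 2. For irreducible $P$, put
$$V(f,P)=\sup_g\frac{\operatorname{cov}(f,g)^2}{\mathcal E_P(g)},$$
again over nonconstant $g$. The next lemma is standard. Its second part uses the forward and backward martingales of Lyons & Zheng (1988).

**LEMMA 2·1·1.** *If $P$ is irreducible and $\pi P=\pi$, then*
$$v(f,P)+\operatorname{var}(f)\le2V(f,P),\qquad \tau(f,P)\le8V(f,P).$$
*The first relation is an equality when $P$ is reversible.*

*Proof.* Take $I=0$. If $g-Pg=f$, then $v(f,P)+\operatorname{var}(f)=2\operatorname{cov}(f,g)$ and $\operatorname{cov}(f,g)=\mathcal E_P(g)$. This gives the first relation. For reversible $P$, Schwarz's inequality shows that this $g$ attains the supremum.

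Now let $P'$ be the time reversal of $P$, and let $g$ solve $2g-Pg-P'g=2f$. Since $\frac12(P+P')$ is reversible and has the same form $\mathcal E_P$, we have $\mathcal E_P(g)=V(f,P)=V$, say. With $g_t=g\{Y(t)\}$,
$$2N\hat I_N=\sum_{t=1}^N[g_{t+1}-Pg\{Y(t)\}]+\sum_{t=1}^N[g_{t-1}-P'g\{Y(t)\}]+(g_1-g_0)+(g_N-g_{N+1}).$$
Each sum has orthogonal terms. Each of these terms, and each of the last two differences, has mean square at most $2V$. The root mean square of the right side is thus at most $4\sqrt{2NV}$. ∎

Since $\tau\ge\max\{v,\operatorname{var}(f)\}$, the quantities $\tau$ and $v+\operatorname{var}(f)$ agree up to constant factors for reversible chains. Our lower bounds will come from the following lemma.

**LEMMA 2·1·2.** *Suppose that $u$ is nonconstant, $\beta>0$, and*
$$E|u\{Y(t)\}-u\{Y(0)\}|^2\le2\beta t\operatorname{var}(u)\qquad(t\ge1).$$
*Then some nonconstant component $f$ of $u$ has $\tau(f,Y)\ge\operatorname{var}(f)/(3\beta)$.*

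*Proof.* The covariances at lag $t$, summed over the components, are at least $(1-\beta t)\operatorname{var}(u)$. Hence $N\operatorname{var}(\hat I_N)$, summed over the components, is at least $\{N-\beta(N^2-1)/3\}\operatorname{var}(u)$. For $N=\lceil1/\beta\rceil$ the factor in braces is at least $(2N-1)/3\ge1/(3\beta)$. ∎

### 2·2. *Compound transition matrices*

**DEFINITION 2·2·1.** *The class $\mathcal C(Q)$ consists of the nonnegative matrices $P$ with $\pi P=\pi$ for which there are numbers $m_z(i)\ge0$ and $a_z(i,j)$ $(i\ne j)$ such that*
$$p_{zj}=\delta_{zj}+\sum_{i\ne j}\{a_z(i,j)-a_z(j,i)\},\tag{2}$$
$$0\le a_z(i,j)\le m_z(i)q_{ij},\qquad\sum_z\pi_zm_z(i)\le\pi_i.\tag{3}$$

This is a compact convex set of transition matrices. It contains Hastings's matrices, for which $m_z(i)=\delta_{zi}$. Also $\mathcal C(P^{(M)})\subset\mathcal C(Q)$, since $p_{ij}^{(M)}\le q_{ij}$ for $i\ne j$.

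Each $P\in\mathcal C(Q)$ is simulated by an acceptance method which remembers only the state $z$ at which the current path began. Put $r_z(i)=p_{zi}+m_z(i)$. When the path is at $i$:

(i) end it with probability $p_{zi}/r_z(i)$;

(ii) otherwise propose $j$ from the $i$th row of $Q$, move there with probability $a_z(i,j)/\{m_z(i)q_{ij}\}$ if $j\ne i$, and return to (i).

To verify this, let $M$ be the substochastic matrix describing one passage through (i) and (ii), with zero rows where $r_z(i)=0$. Equation (2) says that $r_z=\delta_z+r_zM$, and so $\sum_{k\ge0}\delta_zM^k\le r_z$. Thus the path ends with probability one, it makes on average at most $m_z(i)$ proposals from $i$, and it ends at $j$ with probability at most $p_{zj}$. The last inequalities are equalities because both sides sum to one.

For a real function $F$ on the states, define
$$DF(i)=\sum_jq_{ij}\{F(j)-F(i)\}_+ .$$
This is the largest expected increase in $F$ obtainable by accepting or rejecting one proposal from $i$. We shall repeatedly use the following property:
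$$\text{if } DF_z\le\omega\text{ for every }z,\text{ then }D(\min_zF_z)\le\omega.\tag{4}$$
Indeed, if $F_z$ attains the minimum at $i$, every increment of the minimum from $i$ is at most the corresponding increment of $F_z$.

**LEMMA 2·2·1.** *Let $u$ be vector-valued and put $W(u)=2\max\{\mathcal E_P(u):P\in\mathcal C(Q)\}$. There are functions $\phi_z$, one for each state $z$, and a function $\omega\ge0$ with $E_\pi\omega=W(u)$, such that for all $z$ and $j$*
$$\phi_z(j)-\phi_j(j)\ge|u(j)-u(z)|^2,\qquad D\phi_z\le\omega.\tag{5}$$
*Conversely, whenever (5) holds, every acceptance method satisfies*
$$E|u\{Y(t)\}-u\{Y(0)\}|^2\le tE_\pi\omega.\tag{6}$$

*Proof.* The number $W(u)$ is the value of a feasible and bounded linear programme. The constraint $p_{zz}\ge0$ may be omitted, since (2) and (3) give $p_{zz}\ge1-m_z(z)\ge0$. Attach multipliers $\pi_z\phi_z(j)$ to (2), $h(j)$ to $\pi P=\pi$, and $\omega(i)\ge0$ to the last constraint in (3). The Lagrangian is
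$$E_\pi\omega+\sum_z\pi_z\{\phi_z(z)-h(z)\}+\sum_{z,j}\pi_zp_{zj}\{|u(j)-u(z)|^2+h(j)-\phi_z(j)\}$$
$$+\sum_{z,i}\pi_z\Big[\sum_{j\ne i}a_z(i,j)\{\phi_z(j)-\phi_z(i)\}-m_z(i)\omega(i)\Big].$$
Its supremum under the remaining constraints is finite exactly when $h(z)=\phi_z(z)$ for all $z$ and (5) holds. It then equals $E_\pi\omega$. The duality theorem gives the first assertion.

For the second, a proposal from $i$ increases $\phi_{Y(0)}$ by at most $\omega(i)$ in conditional expectation. The number of proposals in $t$ paths has finite mean, so condition (ii) of Definition 2·1·1 gives
$$E[\phi_{Y(0)}\{Y(t)\}-\phi_{Y(0)}\{Y(0)\}]\le tE_\pi\omega .$$
As $Y(0)$ and $Y(t)$ have the same distribution, the subtracted term may be replaced by $\phi_{Y(t)}\{Y(t)\}$. Now apply (5). ∎

## 3. A NEARLY OPTIMUM TRANSITION MATRIX

### 3·1. *An ordering theorem*

In §§3·1 and 3·2 we assume that $P^{(M)}$ is irreducible, and denote its gap by $\gamma$.

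Peskun's theorem reflects the fact that $P^{(M)}$ has the largest form $\mathcal E_P$ in Hastings's class. We shall find a member of $\mathcal C(Q)$ whose form is nearly the largest that the flows (1) permit.

For a set $A$ of states, let $\chi_A(i,j)$ be 1 if exactly one of $i$ and $j$ lies in $A$, and 0 otherwise. For real $g$, let
$$\mathcal H(g)=\max_\nu\sum_{i\ne j}\nu_{ij}\{g(i)-g(j)\}^2,$$
where $\nu$ ranges over the nonnegative arrays satisfying
$$\sum_{i\neq j}\nu_{ij}\chi_A(i,j)\le\sum_{i\ne j}c_{ij}\chi_A(i,j)\quad\text{for every }A.\tag{7}$$
A path with just one end in $A$ must cross the boundary of $A$. Hence, if a sampling method has $w_{ij}\le bc_{ij}$, the joint distribution of $Y(0)$ and $Y(t)$, divided by $bt$, satisfies (7). Thus
$$E[g\{Y(t)\}-g\{Y(0)\}]^2\le bt\,\mathcal H(g).\tag{8}$$

The maximizing array $\nu$ depends on $g$. The following lemma shows that, in total, one matrix can nearly match any number of these separate maxima.

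**LEMMA 3·1·1.** *For any $k$ and any $u=(g_1,\dots,g_k)$, there is a $P\in\mathcal C(P^{(M)})$ with*
$$\sum_{s=1}^k\mathcal H(g_s)\le K\log^2n\;\mathcal E_P(u).$$

*Proof.* Apply Lemma 2·2·1 with $P^{(M)}$ in place of $Q$, so that $D$ and $W=W(u)$ refer to $P^{(M)}$. It is enough to bound the left side by $KW\log^2n$.

Put $h(j)=\phi_j(j)$. By (5), $h=\min_z\phi_z$, and so $Dh\le\omega$ by (4). The symmetry of $c_{ij}$ gives $E_\pi D(-h)=E_\pi Dh\le W$. Therefore $\psi_z=\phi_z-h$ and $\omega'=\omega+D(-h)$ satisfy
$$\psi_z(z)=0,\qquad\psi_z(j)\ge|u(j)-u(z)|^2,\qquad D\psi_z\le\omega',\qquad E_\pi\omega'\le2W.\tag{9}$$

*Construction of nested partitions.* Arrange the states in a uniformly random order. Independently take $\theta$ uniform on $[0,1)$, and put $r_l=2^{l+\theta}$. Let $z_l(i)$ be the first state $z$ in the order for which $\psi_z(i)\le r_l$; there is one, since $\psi_i(i)=0$. Let $l$ range over the integers from $l_0$ to $l_1>l_0$, where $2^{l_0+1}$ is less than every positive value of the functions $\psi_z$, and $2^{l_1}$ exceeds all their values.

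The cells of level $l$ are the classes of states on which $z_l,\dots,z_{l_1}$ all agree. They form nested partitions, and we regard cells of different levels as distinct. There is one cell of level $l_1$. By (9), $u$ is constant on each cell of level $l_0$, and
$$|u(i)-u(j)|^2\le4r_l\tag{10}$$
whenever $i$ and $j$ share a cell of level $l$. Let $\Delta_{ij}$ be the largest $r_l$ for which $z_l(i)\ne z_l(j)$, or zero if there is none.

Suppose that $z_l(i)\ne z_l(j)$, and that the earlier of the two in the order is $z=z_l(i)$. Then $\psi_z(i)\le r_l<\psi_z(j)$. Moreover $z$ is the first among the states $y$ with $\psi_y(i)\le\psi_z(i)$. If there are $R(z,i)$ such states, this last event has probability $1/R(z,i)$, and it involves neither $\theta$ nor $j$. For $0\le x\le y$,
$$E\sum_lr_l1(x\le r_l<y)\le\int_{-\infty}^\infty2^s1(x\le2^s<y)\,ds=\frac{y-x}{\log2}.$$
Allowing for the interchange of $i$ and $j$, we obtain
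$$E\sum_{i\ne j}c_{ij}\Delta_{ij}\le\frac2{\log2}\sum_i\pi_i\sum_z\frac{D\psi_z(i)}{R(z,i)} .$$
For each $i$, $\sum_z1/R(z,i)\le1+\log n$. By (9), we can therefore fix the order and $\theta$ so that
$$\sum_{i\ne j}c_{ij}\Delta_{ij}\le6(1+\log n)W.\tag{11}$$

*Expansion along the partitions.* Give each cell $A$ a representative $o(A)\in A$. At level $l_0$ the choice is arbitrary. At each higher level, a cell takes the representative of one of its largest subcells at the level below, size meaning the number of states; this is the heavy-path device of Sleator & Tarjan (1983). If $A$ has level $l<l_1$ and $A^+$ is the cell of level $l+1$ containing it, put
$$e_A(g)=g\{o(A)\}-g\{o(A^+)\}.$$
For each component $g$ of $u$, telescoping gives
$$g(i)-g(j)=\sum_Ae_A(g)\{1_A(i)-1_A(j)\}.$$
If $e_A(g)\ne0$, then $A$ has at most half as many states as $A^+$. A state lies in at most $\log_2n$ such cells, so the sum has at most $2\log_2n$ nonzero terms. Schwarz's inequality and (7) now give
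$$\mathcal H(g)\le2\log_2n\sum_Ae_A(g)^2\sum_{i\ne j}c_{ij}\chi_A(i,j).\tag{12}$$

By (10), $\sum_se_A(g_s)^2\le8r_l$ for a cell of level $l$. Two cells of level $l$ have $\chi_A(i,j)=1$ if $r_l\le\Delta_{ij}$, and none otherwise. The values $r_l\le\Delta_{ij}$ sum to at most $2\Delta_{ij}$. Adding (12) over the components therefore yields
$$\sum_s\mathcal H(g_s)\le64\log_2n\sum_{i\ne j}c_{ij}\Delta_{ij},$$
and (11) completes the proof. ∎

**THEOREM 3·1·1.** *If $P^{(M)}$ is irreducible, there is an irreducible $P^*\in\mathcal C(Q)$ such that, for every real function $g$,*
$$\mathcal H(g)\le\kappa\,\mathcal E_{P^*}(g),\qquad\mathcal E_{P^{(M)}}(g)\le2\,\mathcal E_{P^*}(g),\tag{13}$$
*where $\kappa=K\log^2n$.*

*Proof.* Let $\kappa_0$ be the factor in Lemma 3·1·1. Take functions $g_1,\dots,g_k$ and a probability vector $\lambda$. Both $\mathcal H$ and $\mathcal E_P$ are homogeneous of degree two, so the lemma, applied to the functions $\sqrt{\lambda_s}\,g_s$, shows that
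$$\max_{P\in\mathcal C(P^{(M)})}\sum_s\lambda_s\{\kappa_0\mathcal E_P(g_s)-\mathcal H(g_s)\}\ge0 .$$
The sum is affine in $P$ and in $\lambda$. By the minimax theorem, a single $P$ satisfies $\mathcal H(g_s)\le\kappa_0\mathcal E_P(g_s)$ for all $s$.

Thus the closed subsets of $\mathcal C(P^{(M)})$ defined by $\mathcal H(g)\le\kappa_0\mathcal E_P(g)$, one for each $g$, have the finite intersection property. By compactness they have a common member $P$. Take $P^*=\frac12(P+P^{(M)})$ and $\kappa=2\kappa_0$. ∎

### 3·2. *A comparison with all methods of bounded flow*

For a reversible competitor, (13) orders the variances at once. For a general competitor the variance is not determined by a form $\mathcal E_P$, and we use (8) at every dyadic lag, in the manner of the Rademacher–Menshov inequality.

**THEOREM 3·2·1.** *Suppose that $P^{(M)}$ is irreducible with gap $\gamma$. The matrix $P^*\in\mathcal C(Q)$ of Theorem 3·1·1, which depends only on $\pi$ and $Q$, has the following properties for every function $f$ and every $b\ge1$.*

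(i) *For every sampling method $Y$ with $w_{ij}\le bc_{ij}$ for all $i\ne j$,*
$$\tau(f,P^*)\le Kb\,\log^2n\,\log^2(4/\gamma)\;\tau(f,Y).$$

(ii) *If the recorded states of such a method form an irreducible reversible Markov chain with matrix $P$, then*
$$v(f,P^*)+\operatorname{var}(f)\le Kb\,\log^2n\,\{v(f,P)+\operatorname{var}(f)\}.$$

(iii) $v(f,P^*)\le2v(f,P^{(M)})+\operatorname{var}(f)$.

*Proof.* In case (ii), (8) and (13) give $2\mathcal E_P\le b\kappa\mathcal E_{P^*}$, so that $V(f,P^*)\le\frac12b\kappa V(f,P)$. Similarly $V(f,P^*)\le2V(f,P^{(M)})$. Parts (ii) and (iii) follow from Lemma 2·1·1.

For (i), write $\tau=\tau(f,Y)$, which we may suppose finite. Take $f$ and $g$ of mean zero, and put $B=b\mathcal H(g)$. The array $\nu=c$ satisfies (7), and hence
$$\operatorname{var}(g)\le\mathcal E_{P^{(M)}}(g)/\gamma\le B/(2\gamma).\tag{14}$$
Let $J=\lceil\log_2(2/\gamma)\rceil$ and $N=2^J$.

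Consider an interval of $2\ell$ consecutive times. Let $\bar f$, $\bar f_-$ and $\bar f_+$ be the averages of $f\{Y(t)\}$ over the interval and over its two halves, and use the same notation for $g$. Then
$$\tfrac12(\bar f_-\bar g_-+\bar f_+\bar g_+)=\bar f\bar g+\tfrac14(\bar f_+-\bar f_-)(\bar g_+-\bar g_-).\tag{15}$$
The root mean square of $\bar f_+-\bar f_-$ is at most $2\sqrt{\tau/\ell}$. The difference $\bar g_+-\bar g_-$ is an average of increments at lag $\ell$, so by (8) its root mean square is at most $\sqrt{\ell B}$. The expectation of the last term in (15) is therefore at most $\frac12\sqrt{\tau B}$ in absolute value, whatever $\ell$ may be.

Let $C_\ell$ be the expected product of the averages of $f$ and $g$ over $\ell$ consecutive times. By stationarity and (15), $|C_\ell-C_{2\ell}|\le\frac12\sqrt{\tau B}$. Also $C_1=\operatorname{cov}(f,g)$, while (14) gives
$$|C_N|\le\sqrt{\tau\operatorname{var}(g)/N}\le\tfrac12\sqrt{\tau B}.$$
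Summing over $\ell=1,2,\dots,2^{J-1}$ and using (13), we find that
$$\operatorname{cov}(f,g)^2\le\tfrac14(J+1)^2\tau B\le\tfrac14(J+1)^2b\kappa\tau\,\mathcal E_{P^*}(g).$$
As $g$ is arbitrary, $V(f,P^*)\le\frac14(J+1)^2b\kappa\tau$. By Lemma 2·1·1, $\tau(f,P^*)\le2(J+1)^2b\kappa\tau$, and $J+1\le K\log(4/\gamma)$. ∎

The competitor in (i) may be chosen with full knowledge of $f$, and may use any amount of memory. Lifts of Hastings's chains are covered with $b=1$. All acceptance methods for $Q$ are covered if $\pi_iq_{ij}\le b\pi_jq_{ji}$ for all $i$ and $j$; in particular, $b=1$ suffices when $Q$ is reversible with respect to $\pi$. Part (iii) is the same guarantee that Peskun (1973) gave for Barker's rule.

### 3·3. *The limits of the comparison*

*Example 1. The factor cannot be a constant.* Let $m\ge3$ be odd, let $\pi$ be uniform on the $d$-tuples of integers modulo $m$, and let $Q$ add an independent random sign $s_k$ to each coordinate. Then $P^{(M)}=Q$, and every acceptance method has $w_{ij}\le c_{ij}$. Let $\delta$ be the angle equal to $1/m$ of a full turn. Let $u(x)$ have the $2d$ components $\cos\delta x_k$ and $\sin\delta x_k$, so that $\operatorname{var}(u)=d$.

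Take $\phi_z(x)=|u(x)-u(z)|^2$. With $\theta_k=\delta(x_k-z_k)$, a proposal changes $\phi_z$ by
$$2(1-\cos\delta)\sum_k\cos\theta_k+2\sin\delta\sum_ks_k\sin\theta_k .$$
Hence (5) holds with $\omega=d\delta^2+\delta\sqrt d$. Let $d=m^2$. By (6) and Lemma 2·1·2, every acceptance method has $\tau(f,Y)\ge m^2\operatorname{var}(f)/K$ for some component $f$ of $u$.

If this $f$ depends on $x_k$, consider the method which makes one proposal per path and accepts it just when $s_k=1$. The autocorrelation of $f$ at lag $t$ is the real part of $\zeta^t$, where $\zeta=\frac12(1+e^{\mathrm i\delta})$. The partial sums of $\zeta^t$ are bounded by $2/|1-\zeta|\le m$, so that $\tau\le(1+2m)\operatorname{var}(f)$. Every acceptance method is therefore beaten by another, for some $f$, by a factor at least of order $m$. This is of order $(\log n/\log\log n)^{1/2}$.

When $d=1$, the same $f$ has $v(f,P^{(M)})/\operatorname{var}(f)=(1+\cos\delta)/(1-\cos\delta)$, which is of order $n^2$. The Metropolis method then loses a factor of order $n$, whereas $P^*$ loses at most $K\log^4n$ for any function.

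*Example 2. The order $\log^2n$ in Theorem 3·1·1 is sharp.* Let $\pi$ be uniform on $1,\dots,n$, and let $q_{i,i\pm1}=\frac12$, with holding at the two ends. Put $g_k(i)=\log(1+|i-k|)$. If $|i-j|=s$, then
$$\sum_k\{g_k(i)-g_k(j)\}^2\le4\sum_{r\ge1}\log^2(1+s/r)\le Ks .$$
A transition of any $P\in\mathcal C(Q)$ covers a mean distance of at most one. Thus $\sum_k\mathcal E_P(g_k)\le K$, and $\mathcal E_P(g_k)\le K/n$ for some $k$. On the other hand, let $k'$ be the end farther from $k$. The array with $\nu_{kk'}=\nu_{k'k}=1/(2n)$ and zeros elsewhere satisfies (7), so $\mathcal H(g_k)\ge n^{-1}\log^2\{(n+1)/2\}$.

We do not know the best powers of the logarithms in Theorem 3·2·1(i).

*Example 3. Without a bound on $b$, a factor of order $n$ may be unavoidable.* Let $\pi$ be uniform on the $n=k+2$ states $1,\dots,k,x,y$. For $1\le i\le k$, let
$$q_{ix}=1,\qquad q_{xy}=1-q_{xx}=1/k,\qquad q_{yi}=1/k.$$
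In any acceptance method the flow out of $y$ equals the flow into $y$, which is at most $1/(nk)$. Some state $i\le k$ therefore receives flow at most $1/(nk^2)$. If $f$ is its indicator, the mean square increment of $f$ at lag $t$ is at most $2t/(nk^2)$, and Lemma 2·1·2 gives $\tau(f,Y)\ge k^2/(12n)$.

Now choose acceptance probabilities, with one proposal per path, which send flow $1/(2nk)$ round the cycle $i,x,y$ and flow $1/(2nk^2)$ round each of the other such cycles. For the resulting $P$,
$$\{g(i)-g(x)\}^2\le4n^2\mathcal E_P(g),\qquad\sum_j\{g(j)-g(x)\}^2\le4n^3\mathcal E_P(g).$$
Since $\operatorname{cov}(f,g)=n^{-1}\{g(i)-g(x)\}+n^{-2}\sum_j\{g(x)-g(j)\}$, we obtain $V(f,P)\le16$. Hence $\tau(f,P)\le128$.

## 4. A COMPARISON WITH INDEPENDENT SAMPLING FOR ARBITRARY $Q$

### 4·1. *The least favourable function*

In view of Example 3, for general $Q$ we consider the greatest loss relative to independent sampling,
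$$T(Y)=\sup_f\tau(f,Y)/\operatorname{var}(f).$$
Define the conductance of the proposals by
$$\Phi=\min_A\frac{\sum_{i\in A,\,j\notin A}\pi_iq_{ij}}{\pi(A)\{1-\pi(A)\}},$$
the minimum being over nonempty proper subsets. Lemma 2·1·2, applied to the indicator of a minimizing set, gives the familiar bottleneck bound
$$T(Y)\ge1/(3\Phi)\quad\text{whenever }w_{ij}\le\pi_iq_{ij}\text{ for all }i\ne j.\tag{16}$$
We shall approach this bound using only acceptance decisions, with one proposal at each step and with every visited state recorded.

Let $\gamma^*$ be the largest gap of a matrix in $\mathcal C(Q)$. The next lemma is a counterpart, for randomly offered edges, of the expander flow theorem of Arora, Rao & Vazirani (2009). The use of Gaussian projections and concentration, and the separate treatment of distant points, come from their work. Lipschitz approximations to Gaussian projections are also used by Kolmogorov & Spalding-Jamieson (2026).

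**LEMMA 4·1·1.** *We have $\gamma^*\ge\Phi/(K\sqrt{\log n})$. Moreover every acceptance method has $T(Y)\ge1/(3\gamma^*)$.*

*Proof.* The quantity $\mathcal E_P(u)$ is bilinear in $P$ and the Gram matrix of the vectors $u(i)$. The Gram matrices with $E_\pi u=0$ and $\operatorname{var}(u)=1$ form a compact convex set. By the minimax theorem, one such $u$ has $W=W(u)=2\gamma^*$. Take $\phi_z$ and $\omega$ from Lemma 2·2·1. The second assertion will follow from (6) and Lemma 2·1·2 once the first is proved.

If $DF\le\omega$, integration over the level sets of $F$ gives
$$\sum_{i,j}\pi_i\pi_j|F(i)-F(j)|\le2E_\pi(DF)/\Phi\le2W/\Phi.\tag{17}$$
Let $\xi$ be a standard normal vector and let $\epsilon>0$. By (4), inequality (17) applies to
$$F_\xi(j)=\min_z\{\phi_z(j)+\epsilon\,\xi^Tu(z)\}.$$
Let $M_j$ be the largest positive part of $\xi^T\{u(j)-u(z)\}/|u(j)-u(z)|$ over the states $z$ with $u(z)\ne u(j)$. Since $\operatorname{pr}(M_j^2>s)\le\frac12ne^{-s/2}$, we have $EM_j^2\le\mu^2$, where $\mu=\sqrt{3\log n}$.

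If $z$ attains the minimum defining $F_\xi(j)$, comparison with $z=j$ and (5) give
$$|u(j)-u(z)|^2\le\epsilon\,\xi^T\{u(j)-u(z)\}.$$
Hence $|u(j)-u(z)|\le\epsilon M_j$. The function $F_\xi(j)-\epsilon\,\xi^Tu(j)$ is continuous and piecewise linear in $\xi$, with gradient $\epsilon\{u(z)-u(j)\}$ almost everywhere. By the Gaussian Poincaré inequality, its variance is at most the mean squared length of this gradient, and so at most $\epsilon^4\mu^2$.

A normal variable, whatever its mean, has mean absolute value at least $\frac34$ of its standard deviation. It follows that
$$E|F_\xi(i)-F_\xi(j)|\ge\tfrac34\epsilon|u(i)-u(j)|-2\epsilon^2\mu .$$
Put $\rho=\sum\pi_i\pi_j|u(i)-u(j)|$ and $\epsilon=3\rho/(16\mu)$. Taking expectations in (17), we obtain
$$\rho^2\le29\mu W/\Phi.\tag{18}$$

It remains to pass from $\rho^2$ to $\operatorname{var}(u)$. Choose a state $o$ with $E_\pi|u-u(o)|\le\rho$. The set $A$ on which $|u-u(o)|\le2\rho$ has $\pi(A)\ge\frac12$. By (5), the function
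$$G=\min_{z\in A}\phi_z-\min_z\phi_z$$
vanishes on $A$ and is everywhere at least $\{|u-u(o)|-2\rho\}_+^2$. Applying (17) to each of the two minima gives
$$E_\pi G\le\sum_{i,j}\pi_i\pi_j|G(i)-G(j)|\le4W/\Phi .$$
Together with (18), this yields
$$1=\operatorname{var}(u)\le E_\pi|u-u(o)|^2\le8\rho^2+2E_\pi G\le(232\mu+8)W/\Phi .$$
Since $W=2\gamma^*$, the first assertion follows. ∎

**THEOREM 4·1·1.** *For every positive $\pi$ and irreducible $Q$ on $n$ states, there is an acceptance method, with exactly one proposal between successive recorded states, such that for all $f$ and $N$*
$$\operatorname{var}(\hat I_N)\le\frac{K\sqrt{\log n}}{\Phi}\,\frac{\operatorname{var}(f)}N .$$
*Its value of $T$ is within an absolute constant factor of the infimum over all acceptance methods.*

*Proof.* By Lemma 4·1·1 it suffices to obtain $T\le K/\gamma^*$. By the lazy version of a transition matrix we mean its average with the identity. If a matrix $P$ has gap $\lambda$, then for $g$ of mean zero
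$$\tfrac14E_\pi(g+Pg)^2\le E_\pi g^2-\tfrac12\mathcal E_P(g)\le(1-\tfrac12\lambda)E_\pi g^2.\tag{19}$$
Take $P\in\mathcal C(Q)$ with gap $\gamma^*$, and put $L=\lceil3/\gamma^*\rceil$. By (19), the $L$th power of its lazy version has norm less than $\frac12$ on functions of mean zero. So $L$ lazy transitions from $\pi$ start in a set $A$ and end outside it with probability at least $\frac12\pi(A)\{1-\pi(A)\}$.

Form a cycle by rejecting $L$ proposals, performing $L$ lazy transitions as in §2·2, and rejecting $L$ more proposals. Starting from $\pi$, the middle stage makes an expected number $m(i)\le L\pi_i$ of proposals from $i$. When the cycle starts at $i$, begin it with a further bounded random number of rejections, with mean $L-m(i)/\pi_i$. The expected number of proposals from $i$ in a cycle is then exactly $3L\pi_i$.

Repeat these cycles, and let $X(t)$ be the state from which the $t$th proposal is made. Together with a finite memory, $X(t)$ is a Markov chain. The expected occupation in one cycle, divided by $3L$, is a stationary distribution for this chain, and under it $X(t)$ has distribution $\pi$.

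Suppose that a cycle starts in $A$ and ends outside $A$. Its first $L$ states are in $A$ and its last $L$ states are not. Each residue class modulo $L$ therefore contains a time $t$ of the cycle with $X(t)\in A$ and $X(t+L)\notin A$. Dividing by the mean cycle length, we find that in equilibrium
$$\operatorname{pr}\{X(0)\in A,\ X(L)\notin A\}\ge\tfrac16\pi(A)\{1-\pi(A)\}.$$
Let $R$ be the matrix of conditional probabilities of $X(L)$ given $X(0)$. Cheeger's inequality (Sinclair & Jerrum, 1989) states that a reversible matrix has gap at least $\frac12h^2$ if the flow out of every $A$ with $\pi(A)\le\frac12$ is at least $h\pi(A)$. The average of $R$ and its time reversal has the same gap as $R$, and the same flow out of each set. Hence $R$ has gap at least $1/288$.

The required method proceeds in blocks of $L$ steps. With probability $\frac12$ it rejects every proposal in the block. Otherwise it draws the memory afresh from its stationary conditional distribution given the current state, and runs the above chain for $L$ steps. Every state visited then has distribution $\pi$. A block depends on the past only through its initial state, and the initial states follow the lazy version of $R$.

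By (19), values of $f$ in blocks $k\ge1$ apart have covariance at most $\eta^{k-1}\operatorname{var}(f)$ in absolute value, where $\eta^2=1-1/576$. Summation gives $N\operatorname{var}(\hat I_N)\le KL\operatorname{var}(f)$ for any $N$ consecutive times. A uniformly random position of the block boundaries makes the method stationary and preserves this bound. Finally, $L\le5/\gamma^*$. ∎

By (16) and the theorem, the freedom to choose moves, subject to $w_{ij}\le\pi_iq_{ij}$, improves on the best acceptance rule by at most a factor $K\sqrt{\log n}$ in $T$.

### 4·2. *Sharpness of the conductance bound*

The factor $\sqrt{\log n}$ in Theorem 4·1·1 cannot be reduced, even for symmetric $Q$. The example is suggested by the use of the cube for vertex separators by Feige, Hajiaghayi & Lee (2008).

The states are the pairs $(x,s)$ with $x\in\{0,1\}^d$ and $s\in\{0,1\}$. From $(x,s)$, propose $(x,1-s)$ with probability $\frac12$, and $(y,1-s)$ with probability $1/(2d)$ for each neighbour $y$ of $x$. Let $\pi(x,0)=d\epsilon$ and $\pi(x,1)=\epsilon$, where $\epsilon=2^{-d}/(d+1)$.

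If $w_{ij}\le\pi_iq_{ij}$, the total flow out of the states with $s=1$ is at most $1/(d+1)$, and the flow into them is the same. Each step changes at most one coordinate of $x$. Lemma 2·1·2, with $u=x$ and $\beta=4/\{d(d+1)\}$, gives $T(Y)\ge d^2/12$.

For a set $A$ of states, let $A_0$ and $A_1$ be its two sections. Let $\partial A_0$ consist of the vertices outside $A_0$ with a neighbour in $A_0$. The numerator in the definition of $\Phi$ is at least
$$\tfrac12\epsilon\{|A_1\setminus A_0|+|(A_0\cup\partial A_0)\setminus A_1|\}\ge\tfrac12\epsilon\max(|\partial A_0|,|A_0\triangle A_1|).$$
Put $p=2^{-d}|A_0|$. Harper's (1966) vertex isoperimetric theorem implies that $p(1-p)\le K\sqrt d\,2^{-d}|\partial A_0|$. Since $|\pi(A)-p|\le\epsilon|A_0\triangle A_1|$,
$$\pi(A)\{1-\pi(A)\}\le Kd^{3/2}\epsilon|\partial A_0|+\epsilon|A_0\triangle A_1| .$$
Thus $1/\Phi\le Kd^{3/2}$. As $n=2^{d+1}$, every sampling method with $w_{ij}\le\pi_iq_{ij}$ has $T(Y)\ge\sqrt{\log n}/(K\Phi)$ in this example.

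## REFERENCES

ANDRIEU, C. & LIVINGSTONE, S. (2021). Peskun–Tierney ordering for Markovian Monte Carlo: beyond the reversible scenario. *Ann. Statist.* **49**, 1958–81.

APERS, S., TICOZZI, F. & SARLETTE, A. (2017). Lifting Markov chains to mix faster: limits and opportunities. arXiv:1705.08253.

ARORA, S., RAO, S. & VAZIRANI, U. (2009). Expander flows, geometric embeddings and graph partitioning. *J. Assoc. Comput. Mach.* **56**, article 5.

CALINESCU, G., KARLOFF, H. & RABANI, Y. (2004). Approximation algorithms for the 0-extension problem. *SIAM J. Comput.* **34**, 358–72.

CHATTERJEE, S. (2023). Spectral gap of nonreversible Markov chains. arXiv:2310.10876.

CHEN, F., LOVÁSZ, L. & PAK, I. (1999). Lifting Markov chains to speed up mixing. *Proc. 31st ACM Symp. Theory of Computing*, 275–81.

DIACONIS, P., HOLMES, S. & NEAL, R. M. (2000). Analysis of a nonreversible Markov chain sampler. *Ann. Appl. Prob.* **10**, 726–52.

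EBERLE, A. & LÖRLER, F. (2026). Relaxation times of non-reversible Markov processes. arXiv:2607.10801.

FAKCHAROENPHOL, J., RAO, S. & TALWAR, K. (2004). A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.* **69**, 485–97.

FEIGE, U., HAJIAGHAYI, M. & LEE, J. R. (2008). Improved approximation algorithms for minimum weight vertex separators. *SIAM J. Comput.* **38**, 629–57.

GAGNON, P. & MAIRE, F. (2024). Theoretical guarantees for lifted samplers. arXiv:2405.15952.

HARPER, L. H. (1966). Optimal numberings and isoperimetric problems on graphs. *J. Combinatorial Theory* **1**, 385–93.

HASTINGS, W. K. (1970). Monte Carlo sampling methods using Markov chains and their applications. *Biometrika* **57**, 97–109.

KOLMOGOROV, V. & SPALDING-JAMIESON, J. (2026). Fast approximation algorithms for balanced edge and vertex separators. arXiv:2603.15782.

LYONS, T. J. & ZHENG, W. A. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* **157–158**, 249–71.

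PESKUN, P. H. (1973). Optimum Monte-Carlo sampling using Markov chains. *Biometrika* **60**, 607–12.

RÄCKE, H. (2008). Optimal hierarchical decompositions for congestion minimization in networks. *Proc. 40th ACM Symp. Theory of Computing*, 255–64.

SINCLAIR, A. & JERRUM, M. (1989). Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation* **82**, 93–133.

SLEATOR, D. D. & TARJAN, R. E. (1983). A data structure for dynamic trees. *J. Comput. Syst. Sci.* **26**, 362–91.
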